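# Sharp subpolynomial switching bounds for finite-horizon continuous-time Markov decision processes of population type

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller proved that a homogeneous continuous-time Markov decision process with finitely many states and actions has, over a finite horizon, an optimal policy that switches finitely often. We determine how many switches ε-optimality requires in denumerable models of population type. In these models the transition rates, the rewards, and the numbers of actions and successors grow at most polynomially in the size of the state, upward jumps are bounded and occur at an at most linear rate, and the dependence on time is piecewise analytic. For each such model and initial state, some ε-optimal Markov policy switches at most $\exp(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})$ times at each state. One model in the class needs this many switches, up to the value of $C$, for every small ε, even under randomized history-dependent policies. The bound fails if upward rates may grow like a power greater than one. For homogeneous two-action models with $n$ states, unit horizon, and data bounded by one, the worst-case number of switches is $\exp((1+o(1))\sqrt{2\log n\log(1/\varepsilon)})$ when $\log\log(1/\varepsilon)\ll\log n\ll\log(1/\varepsilon)$. Finally, for finite homogeneous rational models with unit horizon whose description and data are polynomially bounded in $b$, we compute $b$ bits of the value in time $\exp(O(\sqrt{b\log b}))$. Under the exponential time hypothesis, the order of this exponent is optimal.

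## 1. Introduction

Queueing, population, and epidemic control problems lead to continuous-time Markov decision processes (CTMDPs) with denumerably many states and unbounded transition rates; see [5]. Over a finite horizon, the best action at a state depends on the time that remains. A policy is therefore a timetable, and it can be stored or carried out only if the timetable is not too long. This paper determines how long it has to be.

Miller [10] proved that homogeneous models with finitely many states and actions have piecewise constant optimal policies. Rabe and Schewe [13] obtained the corresponding result for games. Pliska [12] and Yushkevich [16] treated infinite state spaces with bounded rates. Guo, Huang, and Huang [6] allowed unbounded rates and rewards and randomized history-dependent policies, and established the optimality equation and the existence of an optimal Markov policy. One of their aims was to carry the main results of the earlier works, including [10], over to unbounded rates. Their policy comes from a measurable selection, however, and so Miller's conclusion about switching has no counterpart in [6].

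Quantitative information has come from numerical methods. Van Dijk [15] studied approximations of the Bellman equation with unbounded data, and Buchholz and Schulz [2] gave an adaptive method for finite models. The closest work is that of Fearnley, Rabe, Schewe, and Zhang [4] on finite homogeneous models. Their approximation of level $k$ uses $O(\varepsilon^{-1/k})$ time steps, and each further level may multiply the number of pieces per step by a factor proportional to the number of states. They gave running times for $k\le4$ and doubted that their count of pieces could be tight. Majumdar, Salamati, and Soudjani [9] proved that the exact threshold problem for time-bounded reachability is decidable under Schanuel's conjecture. We know of no earlier matching upper and lower bounds for the classes of models studied here.

We consider CTMDPs with the following features:

1. the states are denumerable, and each has a size, such as a number of individuals;
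2. the rates, the rewards, and the numbers of actions and successors may grow polynomially in the size;
3. jumps that increase the size are bounded and have an at most linear total rate;
4. the data may depend on time in a piecewise analytic way;
5. optimality is over all randomized history-dependent policies.

First, we show that for a given initial state

$$\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big)\tag{1.1}$$

switches per state suffice for ε-optimality (Theorem 4.1). This grows more slowly than every power of $1/\varepsilon$. The same theorem gives one policy that is ε-optimal for all initial states, with a bound that depends on the size of the state. The proof truncates the model, as in [6], and corrects an approximate solution repeatedly on geometrically finer grids. The correction step is a form of deferred correction; see [3].

Second, we prove that (1.1) cannot be improved, apart from the constant, and that linear growth in feature 3 cannot be replaced by any higher power (Theorem 5.1). For two-action models with $n$ states we also find the exact constant in the exponent (Theorem 5.2). Optimizing the level in [4, Lemmas 8–11] would give an upper bound of the same shape for finite homogeneous models, with the constant 2. The true constant is $\sqrt2$. The lower bounds use repeated folding, an idea from the theory of rectifier networks [11], [14]. The difficulty here is that the optimality equation integrates after every fold. We overcome it with a wave that folding and integration reproduce exactly at a higher frequency.

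Third, we turn the upper bound into an algorithm for finite homogeneous models and show that the order of its exponent is optimal under the exponential time hypothesis (Theorem 6.1). The reduction borrows from Kawamura [8] the device of undoing an integration by symmetry.

Section 2 states the problem, and Section 3 collects the assumptions and preliminary facts. The main results are proved in Sections 4–6. Section 7 applies the upper bound to the birth–death system of [6].

## 2. The optimal control problems

*Notation.* Logarithms are natural, $x^\pm:=\max\{\pm x,0\}$, $\|\cdot\|$ is the supremum norm, and $\#$ denotes cardinality. A prime on a function of $(t,i)$ denotes the derivative in $t$. Constants $C$ and $c$ may change from line to line.

Fix a horizon $T>0$. The model is

$$\{S,\ (A(i),i\in S),\ r(t,i,a),\ q(j\mid t,i,a),\ g(i)\}.\tag{2.1}$$

Here $S$ is finite or denumerable, and each action set $A(i)$ is finite, nonempty, and ordered. The reward rate $r$ and the transition rates $q$ are Borel in $t\in[0,T]$, and $g$ is the terminal reward. The rates are nonnegative for $j\ne i$, sum to zero over $j$, and satisfy $q^*(i):=\sup_{t,a}|q(i\mid t,i,a)|<\infty$. Let

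$$\Gamma(i):=\{i\}\cup\{j: q(j\mid t,i,a)>0\text{ for some }t,a\}.$$

The model is *homogeneous* if its data do not depend on $t$.

Policies and the state process $\{x_t\}$ are as in [6, Section 2]. Thus a policy π is a sequence of kernels $\pi^k(\cdot\mid h_k,u)$. The kernel gives the distribution of the action $u$ time units after the $k$th jump epoch $T_k$ (with $T_0=0$), provided no further jump has occurred. Here $h_k$ is the history up to $T_k$. We write $\pi_t$ for the distribution in force at time $t$. A *Markov policy* will always be deterministic: it is a function $f(t,i)\in A(i)$, measurable in $t$. Set

$$V_\pi(t,i):=E^\pi_{t,i}\Big[\int_t^T\sum_a r(s,x_s,a)\pi_s(a)\,ds+g(x_T)\Big].$$

The value $V^*(0,i)$ is the supremum over all policies. For $t>0$ the supremum defining $V^*(t,i)$ is over randomized Markov policies, as in [6].

**Definition 2.1.** A policy π is *ε-optimal at $i$* if $V_\pi(0,i)\ge V^*(0,i)-\varepsilon$. It is *ε-optimal* if this holds for all $i\in S$.

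**Definition 2.2.** A function on an open interval has *at most $N$ switches* if it is locally constant off a set of at most $N$ points. Let $N_\pi(i)$ be the supremum, over all histories $h_k$ that end in state $i$ at a time $T_k<T$, of the number of switches of $u\mapsto\pi^k(\cdot\mid h_k,u)$ on $(0,T-T_k)$.

For a Markov policy, $N_f(i)$ is the number of switches of $f(\cdot,i)$. Miller's theorem gives an optimal $f$ with $\sum_iN_f(i)<\infty$. Our goal is to find how small $N_\pi$ can be for an ε-optimal policy. Throughout, $0<\varepsilon\le e^{-2}$ and

$$\lambda:=\log(1/\varepsilon).$$

## 3. Preliminaries

The following assumption defines the models of population type.

**Assumption 3.1.** There are a *size* function $i\mapsto|i|\in[0,\infty)$ and constants $M,\kappa\ge1$ such that, with $\omega(i):=(1+|i|)^\kappa$, the following hold for all $t,i,a$:

(i) each of $\#A(i)$, $\#\Gamma(i)$, $q^*(i)$, $|r(t,i,a)|$, and $|g(i)|$ is at most $M\omega(i)$;

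(ii) $|j|\le|i|+1$ for all $j\in\Gamma(i)$, and $\sum_{j:|j|>|i|}q(j\mid t,i,a)\le M(1+|i|)$;

(iii) off a fixed finite subset of $[0,T]$, the functions $r(\cdot,i,a)$ and $q(j\mid\cdot,i,a)$ are smooth, and their $l$th derivatives are bounded by $M^{l+1}l!\,\omega(i)$ for all $l\ge1$.

**Remark 3.1.** Part (iii) is automatic for homogeneous models. Any bound on the upward jumps can be reduced to 1 by rescaling the size. Downward jumps may be arbitrarily large, and the number of states of a given size is not restricted.

Call $w\ge1$ a *drift function with constant* $c>0$ if $\sum_jq(j\mid t,i,a)w(j)\le cw(i)$ for all $t,i,a$, and $q^*$ is bounded on each set $\{w\le n\}$. Call a model *regular* if it has drift functions $\omega_1,\omega_2$ with $|r|+|g|\le C\omega_1$ and $q^*\omega_1\le C\omega_2$. Regular models satisfy Assumptions 3.1, 3.2, and 4.1 of [6].

Models with bounded data are regular, with $\omega_1=\omega_2=1$. Under Assumption 3.1 the model is regular with $\omega_1=\omega$ and $\omega_2=\omega^2$, because for $p\ge1$ the function $(1+|i|)^p$ is a drift function with constant $Mp2^{p-1}$.

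For a regular model, let $\mathcal C$ be the class of functions $\varphi(t,i)$ that are absolutely continuous in $t$ and satisfy $|\varphi|\le C\omega_1$ and, almost everywhere, $|\varphi'|\le C(\omega_1+\omega_2)$. Define

$$H_a\varphi(t,i):=r(t,i,a)+\sum_jq(j\mid t,i,a)\varphi(t,j),\qquad H\varphi(t,i):=\max_{a\in A(i)}H_a\varphi(t,i).$$

The *residual* of φ is $\varphi'+H\varphi$. The *greedy policy* for φ is the Markov policy that takes the first maximizing action.

The next lemma restates [6, Lemma 3.1, Theorems 3.1 and 4.1]. Part (ii) is the Itô–Dynkin formula with the rewards added to both sides.

**Lemma 3.1.** *In a regular model no policy explodes, and the following hold.*

(i) *If $w$ is a drift function with constant $c$ and $f$ is a Markov policy, then $E^f_{t,i}w(x_s)\le e^{c(s-t)}w(i)$ for $t\le s\le T$.*

(ii) *Let $\varphi\in\mathcal C$. If $t=0$ or π is Markov, then*

$$V_\pi(t,i)-\varphi(t,i)=E^\pi_{t,i}\Big[\int_t^T\sum_a(\varphi'+H_a\varphi)(s,x_s)\pi_s(a)\,ds+g(x_T)-\varphi(T,x_T)\Big].\tag{3.1}$$

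(iii) *$V^*$ is the unique function in $\mathcal C$ with $V^*(T,\cdot)=g$ whose residual vanishes almost everywhere. Some Markov policy attains $V^*(t,i)$ for all $(t,i)$.*

Define the *gap* of an action by $G(t,i,a):=HV^*(t,i)-H_aV^*(t,i)\ge0$.

**Lemma 3.2.** *In a regular model the following hold.*

(i) *For every policy π,*

$$V^*(0,i)-V_\pi(0,i)=E^\pi_{0,i}\int_0^T\sum_aG(t,x_t,a)\pi_t(a)\,dt.$$

(ii) *Let $W\in\mathcal C$ have residual ρ and greedy policy $f_W$. Put*

$$e(t,i):=\sup_fE^f_{t,i}\Big[\int_t^T|\rho(s,x_s)|\,ds+|g(x_T)-W(T,x_T)|\Big],$$

*where $f$ ranges over the Markov policies. Then $W-e\le V_{f_W}\le V^*\le W+e$.*

*Proof.* For (i), take $\varphi=V^*$ in (3.1). For (ii), take $\varphi=W$, first with the policy $f_W$ and then with an optimal Markov policy. ∎

The linear bound on the upward rates yields the following tail estimate.

**Lemma 3.3.** *Under Assumption 3.1, let $R\ge\kappa$ and $\bar R:=4e^{2MT+1}R$. For every Markov policy $f$, all $t\le s\le T$, and $|i|\le R+1$,*

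$$E^f_{t,i}\big[\omega(x_s)^2\,1_{\{|x_s|>\bar R\}}\big]\le\bar R^{2\kappa}e^{-2R}.$$

*Proof.* Put $p:=2R$ and $w(j):=(p+|j|)^p$. An upward jump from $j$ multiplies $w$ by at most $e^{p/(p+|j|)}\le1+2p/(p+|j|)$. By Assumption 3.1(ii), $w$ is a drift function with constant $2Mp$. Since $|i|\le p$, Lemma 3.1(i) gives

$$E^f_{t,i}w(x_s)\le e^{2MpT}(2p)^p=(\bar R/e)^p.$$

For $|j|>\bar R$ we have $\omega(j)^2\le w(j)\bar R^{2\kappa-p}$, because $p\ge2\kappa$. The result follows. ∎

## 4. The existence of ε-optimal policies with few switches

We begin with bounded data and then pass to unbounded data by truncation.

**Assumption 4.1.** For all $i$, we have $\#\Gamma(i)\le\Delta$, $\#A(i)\le\alpha$, and $q^*(i)\le L$. Moreover, $\|r\|+2L\|g\|\le\delta_0<\infty$, with $L>0$. There is a partition of $[0,T]$ into $J$ intervals on each of which all rates and rewards are polynomials in $t$ of degree at most $D$.

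Under this assumption, a *$(P,d,\delta)$-solution* is a bounded function $W$ with $W(T,\cdot)=g$ and the following properties for each $i$. The function $W(\cdot,i)$ is continuous and consists of at most $P$ polynomial pieces of degree at most $d$, and the residual at $i$ is at most δ in absolute value almost everywhere. Such a $W$ belongs to $\mathcal C$.

**Lemma 4.1.** *Under Assumption 4.1, suppose that a $(P,d,\delta)$-solution exists, and let $n\ge LT$ be a positive integer. Then a $(\tilde P,d+D+1,\tilde\delta)$-solution exists, where*

$$\tilde P:=\alpha^2(d+D+1)(\Delta P+J+n),\qquad\tilde\delta:=\frac{2LT(1+2LT)}{n}\,\delta.$$

*Proof.* For bounded φ and ψ,

$$H_a(\varphi+\psi)(t,i)-H_a\varphi(t,i)=\sum_{j\ne i}q(j\mid t,i,a)(\psi(t,j)-\psi(t,i)).$$

Hence

$$-L\big(\|\psi(t,\cdot)\|+\psi(t,i)\big)\le H(\varphi+\psi)(t,i)-H\varphi(t,i)\le L\big(\|\psi(t,\cdot)\|-\psi(t,i)\big).\tag{4.1}$$

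In particular, $H$ is Lipschitz with constant $2L$.

Let $W$ be the given solution and ρ its residual. Put $h:=T/n$ and $t_l:=T-lh$. Starting from $\tilde W(T,\cdot):=g$, define successively for $l=0,\dots,n-1$

$$c_l:=\tilde W(t_l,\cdot)-W(t_l,\cdot),\qquad\tilde W(t,i):=\tilde W(t_l,i)+\int_t^{t_l}H(W+c_l)(s,i)\,ds\quad(t_{l+1}\le t\le t_l).\tag{4.2}$$

On $[t_{l+1},t_l]$ the difference $\psi:=\tilde W-W$ satisfies

$$-\psi'=H(W+c_l)-HW+\rho.\tag{4.3}$$

By (4.1) and $hL\le1$,

$$c_{l+1}(i)\le c_l(i)+hL(\|c_l\|-c_l(i))+h\delta\le\|c_l\|+h\delta.$$

The same bound holds for $-c_{l+1}(i)$. Since $c_0=0$, we get $\|c_l\|\le T\delta$ for all $l$.

Now (4.3) gives $|\psi'|\le(1+2LT)\delta$. Thus $\|\psi(t,\cdot)-c_l\|\le h(1+2LT)\delta$ on $[t_{l+1},t_l]$. The residual of $\tilde W$ there equals $H(W+\psi)-H(W+c_l)$, so it is at most $\tilde\delta$ in absolute value.

To count the pieces, fix $i$. Cut $[0,T]$ at the breakpoints of the functions $W(\cdot,j)$ with $j\in\Gamma(i)$, at those of the data, and at the points $t_l$. This gives at most $\Delta P+J+n$ intervals. On each of them the integrand in (4.2) is the maximum of at most α polynomials of degree at most $d+D$. Those pairwise differences that do not vanish identically have at most $\binom\alpha2(d+D)$ zeros in all. Between these zeros the first maximizer is constant. Each interval therefore splits into at most $\alpha^2(d+D+1)$ pieces. ∎

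The grid in this lemma can be as fine as the existing partition at little extra cost. Each step then divides the residual by roughly the current number of pieces.

**Proposition 4.1.** *Under Assumption 4.1, let $\mu\ge1$, and let $B$ and $K$ be integers with*

$$B\ge J+(1+2LT)^2,\qquad K\ge9\Delta\alpha^2(D+1)\mu.$$

*Then there is a bounded $W\in\mathcal C$ with $W(T,\cdot)=g$ and residual at most $\delta_0e^{-\mu}$ in absolute value, whose greedy policy $f$ satisfies*

$$N_f(i)\le BK^3\exp\big(\sqrt{2\mu\log K}\big)\quad\text{for all }i\in S.\tag{4.4}$$

*This policy is $2T\delta_0e^{-\mu}$-optimal.*

*Proof.* Let $k:=\lceil\sqrt{2\mu/\log K}\rceil$. Since $\log K>2$, we have $k+1\le3\mu$, and so $K\ge3\Delta\alpha^2(D+1)(k+1)$.

The function $W_0:=g$ is a $(1,0,\delta_0)$-solution. For $j=1,\dots,k$, obtain $W_j$ from $W_{j-1}$ by Lemma 4.1 with $n=BK^j$. By induction, $W_j$ is a

$$\big(BK^{j+1},\ j(D+1),\ \delta_0K^{-j(j+1)/2}\big)\text{-solution}.$$

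Indeed, step $j$ multiplies the residual bound by at most $K^{-j}$, and it produces at most $\alpha^2j(D+1)\cdot3\Delta BK^j\le BK^{j+1}$ pieces.

Take $W:=W_k$. Its residual is at most $\delta_0K^{-k^2/2}\le\delta_0e^{-\mu}$. The count in the proof of Lemma 4.1 shows that $N_f(i)\le BK^{k+2}$, which gives (4.4). The last assertion follows from Lemma 3.2(ii). ∎

The bound $L$ on the rates enters (4.4) only through the factor $B$, and the number of states does not enter at all. We now prove the first main result.

**Theorem 4.1.** *Under Assumption 3.1 there is a constant $C$, depending only on the model, such that the following hold for every $\varepsilon\le e^{-2}$.*

(i) *There is an ε-optimal Markov policy $f$ such that, for all $i\in S$,*

$$N_f(i)\le R^C\exp\big(C\sqrt{\lambda\log R}\big),\qquad\text{where }R:=\lambda+|i|.$$

(ii) *There is a Markov policy $f$ that is ε-optimal at every state of size at most λ, never switches at states of size greater than $C\lambda$, and satisfies*

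$$\sup_jN_f(j)\le\exp\big(C\sqrt{\lambda\log\lambda}\big).$$

*If $\#\{j:|j|\le R\}$ is bounded by a polynomial in $R$, then $\sum_jN_f(j)$ obeys a bound of the same form.*

*Proof of Theorem 4.1(i).* Let $R\ge\max\{\lambda,R_0\}$, where the constant $R_0\ge\max\{2,\kappa\}$ will be chosen below. With $\bar R$ as in Lemma 3.3, put

$$F:=\{j:|j|\le\bar R\},\qquad U:=M(1+\bar R)^\kappa,\qquad\eta:=\varepsilon U^{-5},\qquad D:=\lceil\log_2(U/\eta)\rceil.$$

*Step 1: a bounded model.* Partition $[0,T]$ into $J$ intervals of length at most $1/M$ whose endpoints include the exceptional times of Assumption 3.1(iii). The number $J$ depends only on the model.

For states in $F$, replace the rewards and the off-diagonal rates on each interval by their Taylor polynomials of degree $D$ at the midpoint. The errors are at most $U2^{-D-1}\le\eta$. Add η to each rate from $j\in F$ to a state of $\Gamma(j)\setminus\{j\}$, so that these rates are nonnegative, and adjust the diagonal. Make each state outside $F$ absorbing, with one action and with zero running and terminal rewards.

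The new model satisfies Assumption 4.1 with $\Delta=\alpha=U$, $L=3U$, and $\delta_0=8U^2$. Denote its operators by $\tilde H_a$. Apply Proposition 4.1 with $\mu:=\log(8U^2/\eta)$. We obtain a function $W$ with residual at most η in the new model, and its greedy policy $f_R$ in that model. By Lemma 3.2(ii), $\|W\|\le CU$.

Both $D$ and μ are at most $C(\lambda+\log R)\le CR$, so we may take $B,K\le R^C$. Hence

$$N_{f_R}(i)\le R^C\exp\big(C\sqrt{\lambda\log R}\big).\tag{4.5}$$

*Step 2: comparison with $V^*$.* For $j\in F$ and almost every $t$,

$$|H_aW(t,j)-\tilde H_aW(t,j)|\le\eta+4\eta U\|W\|\le CU^2\eta.\tag{4.6}$$

So the residual of $W$ in the original model is at most $CU^2\eta$ on $F$, and $W(T,\cdot)=g$ there. Outside $F$, both this residual and $g-W(T,\cdot)$ are bounded by $CU\omega$. Lemmas 3.2(ii) and 3.3 give

$$|V^*(t,j)-W(t,j)|\le CU^3(\eta+e^{-2R})\qquad\text{for }|j|\le R+1,\ 0\le t\le T.\tag{4.7}$$

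Let $|i|\le R$. Then (4.7) applies to every $j\in\Gamma(i)$. Since $f_R$ maximizes $\tilde H_aW$, estimates (4.6) and (4.7) give, for almost every $t$,

$$G(t,i,f_R(t,i))\le2\max_a|H_aV^*(t,i)-\tilde H_aW(t,i)|\le CU^4(\eta+e^{-2R})\le C\varepsilon\,(U^{-1}+U^4e^{-R}).$$

The last step uses $e^{-R}\le\varepsilon$. Choose $R_0$ so large that the right-hand side is at most $\varepsilon/T$ whenever $R\ge R_0$.

*Step 3: the policy.* Put $R(i):=R_0+\lambda+|i|$ and $f(t,i):=f_{R(i)}(t,i)$. Then

$$G(t,i,f(t,i))\le\varepsilon/T\quad\text{for all }i\text{ and almost every }t.\tag{4.8}$$

By Lemma 3.2(i), $f$ is ε-optimal. The bound on $N_f(i)$ follows from (4.5), since $R(i)\le(\lambda+|i|)^C$. ∎

*Proof of Theorem 4.1(ii).* Take the policy satisfying (4.8) with $\varepsilon/2$ in place of ε. Let $R:=\lambda+R_1$ with a constant $R_1\ge\kappa$. At every state of size greater than $\bar R$, replace the policy by a constant action.

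Since $|V^*|\le C\omega$, Assumption 3.1 gives $G\le C\omega^2$. By Lemmas 3.2(i) and 3.3, the loss from a state of size at most λ is at most

$$\varepsilon/2+C\bar R^{2\kappa}e^{-2R}\le\varepsilon/2+C\varepsilon\bar R^{2\kappa}e^{-R}.$$

This is at most ε if $R_1$ is large enough. The bounds on the switches follow from (i), because powers of λ can be absorbed into the exponential. ∎

## 5. The sharpness of the bounds

In this section $T=1$, and $s:=1-t$ is the remaining time.

A *network* is a finite family of functions on $[0,1]$, called *units*, arranged in layers. Layer 0 consists of the constant 1. A unit $z$ in layer $j\ge1$ has the form

$$z(s)=\int_0^sY_z(u)^+\,du,\qquad Y_z=\sum_yc_{zy}\,y,\qquad\sum_y|c_{zy}|\le w_j,$$

where $y$ runs over the units of the lower layers. The numbers $w_j\ge1$ are the *weight bounds*. Put $\bar w_j:=w_1\cdots w_j$ and $\bar w_0:=1$. A *signal* is a linear combination of units.

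It was shown in [9] that CTMDPs can simulate linear differential equations. The next lemma shows that they can simulate networks.

**Lemma 5.1.** *For each network with ν units above layer 0 there is a homogeneous model with the following properties. It has $2\nu+2$ states, ordered so that all jumps go downwards, and at most two actions per state. One state is absorbing, and all other states have total jump rate 1 under every action. Moreover, $r=0$ and $0\le g\le1$. To each unit $z$ in layer $j\ge1$ correspond two states $z_+$ and $z_-$. The state $z_+$ has two actions $\pm$, and*

$$V^*(t,z_+)-V^*(t,z_-)=\frac{e^{-s}z(s)}{\bar w_j},\qquad(H_+V^*-H_-V^*)(t,z_+)=\frac{e^{-s}Y_z(s)}{\bar w_j}.\tag{5.1}$$

*These identities remain valid when the model is a closed set of states in a larger regular model.*

*Proof.* Put $\hat z:=z/\bar w_j$ for $z$ in layer $j$. Then $\hat z'=(\sum_y\hat c_{zy}\hat y)^+$ for coefficients with $\sum_y|\hat c_{zy}|\le w_j\bar w_{j-1}/\bar w_j=1$.

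For the constant unit, take an absorbing state $1_-$ and a state $1_+$ that jumps to $1_-$ at rate 1. Let $g=1$ at $1_+$ and $g=0$ elsewhere.

For each other unit $z$, define two probability distributions $p_z^+$ and $p_z^-$. The first puts mass $(\hat c_{zy})^+$ on $y_+$ and mass $(\hat c_{zy})^-$ on $y_-$. The second does the same with $y_+$ and $y_-$ interchanged. Both put the remaining mass on $1_-$. From $z_+$ the process jumps at rate 1 with distribution $p_z^\pm$ under action $\pm$. From $z_-$ it jumps at rate 1 with distribution $p_z^-$.

Let $u(s,i):=e^sV^*(1-s,i)$, and write $pu:=\sum_ip(i)u(s,i)$. The optimality equation gives $u(s,1_-)=0$, $u(s,1_+)=1$, and

$$\partial_su(s,z_+)=\max\{p_z^+u,\ p_z^-u\},\qquad\partial_su(s,z_-)=p_z^-u.$$

Thus $u(s,z_+)-u(s,z_-)$ vanishes at $s=0$ and has derivative $(p_z^+u-p_z^-u)^+$. Also

$$p_z^+u-p_z^-u=\sum_y\hat c_{zy}\big(u(s,y_+)-u(s,y_-)\big).$$

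Induction on the layer gives $u(s,z_+)-u(s,z_-)=\hat z(s)$, and (5.1) follows. Only the optimality equation at these states was used, which proves the last assertion. ∎

We next construct the wave. Let $m\ge16$ be a multiple of 4, and put $\theta:=1/(4m)$. Define ξ and σ on $\mathbb R$ by

$$\xi(x):=\min\Big\{1,\frac{1/2-|x|}{\theta}\Big\}\ \ \big(|x|\le\tfrac12\big),\qquad\xi(x+1):=-\xi(x),\qquad\sigma(x):=\int_0^x\xi(u)\,du.$$

Then ξ is even and continuous. The function σ is odd and satisfies $\sigma(1-x)=\sigma(x)=-\sigma(x+1)$. It increases strictly on $[-\frac12,\frac12]$, and $\sigma(x)=x$ for $|x|\le\frac12-\theta$. Thus σ is a triangular wave with rounded corners.

**Lemma 5.2.** *For each $k\ge1$ there is a network with $k+1$ layers and $2mk+1$ units above layer 0 in which*

$$y_j(s):=m^{-j}\sigma(m^js),\qquad j=1,\dots,k,$$

*are signals. The absolute values of the coefficients of each $y_j$ sum to at most $1+8m^3$. All coefficients are rational, and the weight bounds are $w_1=1$ and $w_{j+2}=m^{j+4}$ for $0\le j<k$.*

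*Proof.* Let $\phi(x):=\xi(mx)$ for $|x|\le\frac12-\theta$, and extend φ continuously by constants on both sides. We claim that

$$\phi(\sigma(x))=\xi(mx)\quad\text{for all }x\in\mathbb R.\tag{5.2}$$

Since $m$ is even, both sides are invariant under $x\mapsto1-x$ and $x\mapsto x+2$. So we may assume that $|x|\le\frac12$. For $|x|\le\frac12-\theta$ the claim is immediate. If $\frac12-\theta\le x\le\frac12$, then $\sigma(x)\ge\frac12-\theta$, and $mx$ lies in $[\frac m2-\frac14,\frac m2]$, where ξ is constant. Both sides then equal $\xi(m/2)$. Negative $x$ are treated in the same way.

The function φ has $m$ ramps, each of slope $\pm4m^2$. Hence

$$\phi(x)=\pm1+\sum_{l=1}^{2m}\gamma_l(x-u_l)^+,\qquad|\gamma_l|=4m^2,\quad|u_l|\le1.\tag{5.3}$$

The function $\xi(ms)$ has a representation of the same form on $[0,1]$.

Let layer 1 consist of the unit $y_0(s):=s$. We have $y_1'=\xi(my_0)$, and (5.2) gives $y_{j+1}'=\phi(m^jy_j)$ for $j\ge1$. Integrating (5.3), we find for every $j\ge0$ that

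$$y_{j+1}(s)=\pm s+\sum_{l=1}^{2m}\gamma_l\int_0^s(m^jy_j(u)-u_l)^+\,du,$$

with the coefficients of $\xi(ms)$ used when $j=0$. These $2m$ integrals form layer $j+2$. The absolute values of the weights of each sum to at most $m^j(1+8m^3)+1\le m^{j+4}$. ∎

**Proposition 5.1.** *Let $m\ge16$ be a multiple of 4, and let $k\ge1$. There is a model $\mathcal M(m,k)$ of the kind in Lemma 5.1, with at most $5mk$ states and a distinguished state $x$, that has the following property. Suppose that $\mathcal M(m,k)$ is a closed set of states in a regular model, and that π is any policy with $N_\pi(x)\le m^k/8$. Then, for every state $i$,*

$$V^*(0,i)-V_\pi(0,i)\ge2m^{-(k+5)^2/2}\,P^\pi_{0,i}\big(x\text{ is reached by time }\tfrac12\big).$$

*Proof.* Add the unit $z:=\int_0^sy_k^+$ to the network of Lemma 5.2, in a new layer with weight bound $m^4$. Apply Lemma 5.1 and put $x:=z_+$. The model has $4mk+6\le5mk$ states, and the product of the weight bounds is $\bar w=m^{k(k-1)/2+4k+4}$. By (5.1),

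$$G(t,x,\pm)=e^{-s}y_k(s)^{\mp}/\bar w.$$

Let $N:=m^k$. The interval $0\le s\le\frac12$ consists of $N/4$ periods of $y_k$. Over each period, both $y_k^+$ and $y_k^-$ have integral

$$N^{-2}\int_0^1\sigma\ge N^{-2}\big(\tfrac12-\theta\big)^2\ge\frac1{8N^2}.$$

Condition on the history up to an entrance into $x$ at a time $\tau\le\frac12$. The policy then prescribes an action distribution for each later moment of this sojourn. This prescription is constant on the interiors of at least $N/8$ of the periods. Whatever the actions, the sojourn lasts beyond time $t$ with probability $e^{-(t-\tau)}$, and $e^{-(t-\tau)}e^{-s}\ge e^{-1}$. The conditional expected integral of the gap is therefore at least

$$\frac1{e\bar w}\cdot\frac N8\cdot\frac1{8N^2}\ge m^{-k(k-1)/2-5k-6}\ge2m^{-(k+5)^2/2}.$$

Here we used $64e\le m^2$. Since $G\ge0$, Lemma 3.2(i) completes the proof. ∎

The next theorem shows that Theorem 4.1 is sharp in both ε and the size of the state. Note that $R^C\le\exp(C\sqrt{\lambda\log R})$ when $R\le1/\varepsilon$.

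**Theorem 5.1.** *There are a constant $c>0$ and a homogeneous model satisfying Assumption 3.1, with $S=\{0,1,\dots\}$, $|i|=i/2$, bounded data, and at most two actions per state, such that* (i) *and* (ii) *hold for all sufficiently small ε.*

(i) *If $\lambda\le R\le1/\varepsilon$, then every ε-optimal policy π satisfies*

$$\max_{|i|\le R}N_\pi(i)\ge\exp\big(c\sqrt{\lambda\log R}\big).$$

(ii) *Every policy π that is ε-optimal at state 0 satisfies*

$$\sup_iN_\pi(i)\ge\exp\big(c\sqrt{\lambda\log\lambda}\big).$$

*Moreover, linear growth is the limit among powers:*

(iii) *For each $\gamma\in(0,1]$ there is a regular homogeneous model that satisfies Assumption 3.1 with $M(1+|i|)^{1+\gamma}$ as the bound on the upward rate, and in which, for all small ε, every policy that is ε-optimal at state 0 has $\sup_iN_\pi(i)\ge\varepsilon^{-1/100}$.*

*Proof of Theorem 5.1(i).* List the models $\mathcal M(m,k)$ for which $m\ge16$ and $k\le m^6$ are powers of two, in order of increasing $m$. Place them one after another on the odd integers, keeping the order of the states within each. Those with first parameter at most $m$ have at most $20m^7$ states in all.

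Give each even state $2n$ a single action and zero rewards, and let it jump to $2n+1$ and to $2n+2$ at rate 1 each. Since $\#\Gamma(i)\le i+3$, Assumption 3.1 holds.

Let $m$ be the largest power of two not exceeding $\min\{R^{1/10},e^{\lambda/100}\}$. Then $\ell:=\sqrt{\lambda/\log m}\ge10$. Let $k$ be the largest power of two not exceeding $\ell/2$, so that $k\ge\ell/4$ and $k+5\le\ell$. For small ε we have $m\ge\lambda^{1/10}/2\ge16$ and $k\le\sqrt\lambda\le m^6$. Hence $\mathcal M(m,k)$ is on the list. Its distinguished state is $x=2n+1$, where $n+1\le20R^{7/10}\le R$. Furthermore,

$$m^{-(k+5)^2/2}\ge e^{-\lambda/2}=\sqrt\varepsilon.\tag{5.4}$$

Apply Proposition 5.1 with initial state $x$. Every ε-optimal policy must have $N_\pi(x)>m^k/8$. Finally, $k\log m\ge\frac14\sqrt{\lambda\log m}$, and $\log m\ge\frac1{100}\log R-\log2$ because $R\le e^\lambda$. This proves (i). ∎

*Proof of Theorem 5.1(ii).* Take $R=\lambda$ above. From state 0, the probability of reaching $x$ by time $\frac12$ is at least $2^{-(n+1)}e^{-1}/(n+1)!$. Since $n+1\le20\lambda^{7/10}$, this exceeds $\sqrt\varepsilon$ for small ε. By (5.4) and Proposition 5.1, a policy with $N_\pi(x)\le m^k/8$ loses at least $2\varepsilon$ at state 0. ∎

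*Proof of Theorem 5.1(iii).* Change only the rates at the even states. With $y:=n+1$, let $2n$ jump to $2n+2$ at rate $y^{1+\gamma}$, to $2n+1$ at rate 1, and to state 1 at rate $7y^\gamma$. The last two rates are added when $n=0$. For $p\in\{1,3\}$,

$$\sum_jq(j\mid2n)(1+|j|)^p\le7y^{p+\gamma}+7y^{p-1}+7y^\gamma(4-y^p)\le35y^p.$$

From odd states all jumps go downwards. So the model is regular, with $\omega_1=1+|i|$ and $\omega_2=(1+|i|)^3$.

Let $x=2n+1$ be the distinguished state of $\mathcal M(m,1)$. Starting from 0, the jump chain reaches $x$ along the even states with probability at least

$$\frac1{9(n+1)^2}\prod_{y=1}^n\frac y{y+8}\ge\frac{(n+1)^{-10}}9.$$

Given this path, the travel time is stochastically dominated by a sum of independent exponential variables with rates $y^{1+\gamma}$, $y\ge1$. Their means are summable, so this sum is at most $\frac12$ with a positive probability that depends only on γ.

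Since $n+1\le20m^7$, Proposition 5.1 shows that a policy with $N_\pi(x)\le m/8$ loses at least $c_\gamma m^{-88}$ at state 0, for some $c_\gamma>0$. Take $m$ to be the power of two in $[8\varepsilon^{-1/100},16\varepsilon^{-1/100})$. The loss then exceeds ε when ε is small. ∎

In Miller's original setting we can identify the constant. Consider all homogeneous models with at most $n$ states, at most two actions per state, $T=1$, and $q^*,|r|,|g|\le1$. Let $N(n,\varepsilon)$ be the least integer such that each of them has an ε-optimal Markov policy with $\sum_iN_f(i)\le N(n,\varepsilon)$.

**Theorem 5.2.** *Let $\varepsilon\to0$ and $n\to\infty$ in such a way that $\log\log(1/\varepsilon)=o(\log n)$ and $\log n=o(\log(1/\varepsilon))$. Then*

$$\log N(n,\varepsilon)=(1+o(1))\sqrt{2\log n\,\log(1/\varepsilon)}.$$

*The lower bound holds already at a single state, and for all randomized history-dependent policies.*

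*Proof.* Apply Proposition 4.1 with $\Delta=n$, $\alpha=2$, $D=0$, $\delta_0=3$, $\mu=\log(6/\varepsilon)$, $B=10$, and $K=\lceil36n\mu\rceil$. It gives

$$N(n,\varepsilon)\le10nK^3\exp\big(\sqrt{2\mu\log K}\big).$$

By hypothesis, $\log K=(1+o(1))\log n=o(\sqrt{\lambda\log n})$. This proves the upper bound.

For the lower bound, let $k:=\lfloor\sqrt{2\lambda/\log n}\rfloor-5$, which tends to infinity. Let $m$ be the largest multiple of 4 not exceeding $n/(5k)$. Since $\log k=O(\log\lambda)$, we have $\log m=(1-o(1))\log n$. The model $\mathcal M(m,k)$ has at most $n$ states, and $m^{-(k+5)^2/2}\ge\varepsilon$. By Proposition 5.1, every policy that is ε-optimal at $x$ has $N_\pi(x)>m^k/8$. Finally, $k\log m=(1-o(1))\sqrt{2\lambda\log n}$. ∎

**Remark 5.1.** In $\mathcal M(16,k)$ every state has $\#\Gamma(i)\le69$. So even among two-action models with this bound on the number of successors and with unit bounds on the data, the worst case requires $\exp(c\sqrt\lambda)$ switches at one state. For that subclass, our bounds on the exponent differ by a factor of order $\sqrt{\log\lambda}$, and we do not determine the exact order.

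## 6. The computation of the value function

Consider the following problem. The input consists of a finite homogeneous model with rational data and $T=1$, an integer $L\ge1$ that bounds $q^*$, $|r|$, and $|g|$, and an integer $b\ge2$. The task is to compute $V^*(0,\cdot)$ with error at most $2^{-b}$. Let $X$ be the sum of $L$, $b$, and the length of the model's description.

The exponential time hypothesis of [7] implies that no deterministic algorithm decides the satisfiability of 3-CNF formulas in $v$ variables in time $2^{o(v)}$.

**Theorem 6.1.** (i) *A deterministic algorithm solves this problem, and also finds a $2^{-b}$-optimal Markov policy, in at most $X^C\exp(C\sqrt{b\log X})$ bit operations, where $C$ is an absolute constant.*

(ii) *There is an absolute constant $C_0$ such that, under the exponential time hypothesis, no deterministic algorithm solves all instances with $X\le b^{C_0}$ in time $\exp(o(\sqrt{b\log b}))$. This holds even for acyclic models with $L=1$ and at most two actions per state.*

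*Proof of Theorem 6.1(i).* We carry out the construction of Proposition 4.1 with $D=0$, $J=1$, $\delta_0=3L^2$, and $\mu=b+3+\lceil\log_2\delta_0\rceil$. Let $B$ and $K$ be the least admissible powers of two, so that $B,K\le X^C$. Stop at the first $k$ with $\delta_0K^{-k(k+1)/2}\le2^{-b-3}$. This occurs no later than in that proposition.

Let $\zeta=2^{-u}$ be the largest power of two with $\zeta\le1/(BK^k)$ and $\eta:=70L^4\zeta\le2^{-b-4}$. Then $u\le X^C$. We make two changes to the integrand in (4.2). We round $c_l$ to a multiple of ζ in each coordinate. On each cell of the grid of mesh ζ, we use the action that is the first maximizer at the right end of the cell. All breakpoints then lie on this grid.

Suppose that $W$ has residual at most $4L^2$. Lemma 3.2(ii) gives $\|W\|\le6L^2$, and hence $|W'|\le17L^3$. The two changes therefore alter the integrand by at most $2L\zeta+68L^4\zeta\le\eta$. The proof of Lemma 4.1 now gives residual bounds $\delta_j$ with

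$$\delta_j\le K^{-j}(\delta_{j-1}+\eta)+\eta.$$

By induction, $\delta_j\le\delta_0K^{-j(j+1)/2}+2\eta\le4L^2$. Thus $\delta_k\le2^{-b-2}$, and $W_k(0,\cdot)$ has the required accuracy. Sample the greedy policy for $W_k$ on the same grid. By (3.1), the resulting policy loses at most $2\delta_k+\eta\le2^{-b}$.

The count of pieces is unchanged. Indeed, on each interval considered in Lemma 4.1 the first maximizer changes at most twice per zero, hence at most $\alpha(\alpha-1)d$ times, and sampling cannot increase this number. The sampled changes are found by locating the zeros to within ζ and evaluating at the neighbouring grid points. This takes time polynomial in the degree, the coefficient length, and $u$; see [1, Chapter 10].

It remains to bound the coefficient lengths. Let $Q$ be a common denominator of the data, with $\log Q\le X$. Step $j$ multiplies a common denominator of all coefficients by at most $Q\,j!\,2^{u(j+1)}$, since the constants of integration are sums of values at grid points. Each piece has degree at most $k$ and is bounded by $6L^2$ on an interval of length at least ζ. Lagrange interpolation therefore bounds its coefficients by $\exp(X^C)$. So all numbers have at most $X^C$ bits, and the running time is polynomial in $X$ and in the bound (4.4). Since $\mu\le C(b+\log X)$, this gives (i). ∎

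*Proof of Theorem 6.1(ii).* Take a 3-CNF formula in $v\ge2$ variables, without repeated clauses. Put

$$\beta:=\lceil\log_2v\rceil+3,\qquad m:=2^{\beta+1},\qquad k:=\lceil v/\beta\rceil+1,\qquad N:=m^k.$$

Start from the network of Lemma 5.2, in which $U_j(s):=\sigma(m^js)$ is a signal for $1\le j\le k$. We add four layers.

*Step 1: assignments.* For $1\le j<k$ define the digit

$$d_j(s):=\#\{l:1\le l<m/2,\ |U_j(s)|>l/m\}.$$

It is constant on each open cell of the grid of mesh $m^{-j-1}$. It takes all $2^\beta$ possible values within each cell of mesh $m^{-j}$. Hence every string $(d_1,\dots,d_{k-1})$ occurs on some cell of mesh $1/N$. Read the first $v$ binary digits of this string as the truth assignment at time $s$.

*Step 2: windows.* Let Ψ be the convolution of the indicator of $[-\frac34,\frac34]$ with three uniform densities on $[-\frac1{12},\frac1{12}]$. It is even and nonnegative, equals 1 on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. Its second derivative is continuous and piecewise linear. For $p=1,2$ put

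$$E_p(s):=\Psi\big(8p(|U_k(s)|-\tfrac14)\big).$$

On the support of $E_1$, the distance from $Ns$ to the integers lies in $[\frac18,\frac38]$, and $|U_k|$ is locally affine with slope $\pm N$. Therefore

$$E_p''=(8pN)^2\,\Psi''\big(8p(|U_k|-\tfrac14)\big).$$

This is a continuous piecewise linear function of $U_k$ with a bounded number of pieces. Since $E_p'(0)=0$, one more layer makes $E_1'$ and $E_2'$ signals. Note that $E_1=1$ on the support of $E_2$.

*Step 3: gates.* Let $Y$ be a signal with $|Y|\ge1/(8N)$ on the support of $E_p$. Choose an integer $\Lambda=O(N^2)$ with $\Lambda\ge8N\|E_p'\|$. The sign of $Y$ is constant on each component of that support, so

$$E_p(s)1_{\{Y(s)>0\}}=\int_0^s(E_p'+\Lambda Y)^+-\int_0^s(\Lambda Y)^+.\tag{6.1}$$

The left-hand side is thus a signal in the next layer.

Apply (6.1) with $p=1$ to $Y=1$ and to $Y=\pm U_j-l/m$, for $j<k$ and $1\le l<m/2$. To check the hypothesis, note that the support of $E_1$ has distance at least $1/(8N)$ from the multiples of $1/N$, which include all zeros of these signals. Also, the values of $|\sigma|$ on the rounded corners exceed each $l/m$ by at least $3/(4m)$.

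Every $\{0,1\}$-valued function of $d_j$ is a combination, with coefficients in $\{-1,0,1\}$, of 1 and the indicators $1_{\{\pm U_j>l/m\}}$. Hence $E_1$ times the truth value of any literal is a signal.

For each clause, apply (6.1) with $p=2$ to

$$Y=\tfrac12-E_1\cdot(\text{number of true literals in the clause}).$$

This yields $E_2$ times the indicator that the clause is violated. The last layer consists of the unit

$$z(s):=\int_0^s\big(E_2-E_2\cdot(\text{number of violated clauses})\big)^+.$$

If the formula is unsatisfiable, then $z(1)=0$. Otherwise $z(1)\ge1/(16N)$.

*Step 4: precision.* The network has polynomially many units in $v$, and it has $k+5$ layers with weight bounds at most $N^C$. The product $\bar w$ of these bounds satisfies $\log\bar w=O(k^2\log m)=O(v^2/\log v)$. Lemma 5.1 converts the network, in polynomial time, into an acyclic rational model with $L=1$ in which

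$$V^*(0,z_+)-V^*(0,z_-)=z(1)/(e\bar w).$$

So $b:=\lceil Cv^2/\log v\rceil$ bits of the value function decide satisfiability, and $X\le b^{C_0}$ for a suitable $C_0$. Since $\sqrt{b\log b}=O(v)$, an algorithm of the kind excluded in (ii) would decide satisfiability in time $2^{o(v)}$. ∎

## 7. An example

**Example 7.1.** (*A controlled birth–death system.*) We return to [6, Example 5.1], under conditions (C1)–(C3) of that paper. The state $i\in\{0,1,\dots\}$ is a population size. For $i\ge1$ the birth and death rates are $\beta(t)i+a_1$ and $\delta(t)i+a_2$. At $i=0$ the birth rate is $\beta(t)+a_1$. The action $(a_1,a_2)$ ranges over a product $A_1(i)\times A_2(i)$ of compact sets whose elements are $O(1+i)$. The rewards grow at most polynomially in $i$.

**Proposition 7.1.** *Suppose that β and δ are real-analytic on $[0,T]$ and that $r$ satisfies the derivative bounds of Assumption 3.1(iii). Suppose also that one of the following holds:*

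(a) *$A_1(i)$ and $A_2(i)$ consist of integers;*

(b) *$r(t,i,\cdot)$ is the restriction of a convex function, for instance an affine one.*

*Then, for each initial state and all small ε, some Markov policy is ε-optimal at that state and changes its decision rule at most $\exp(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)})$ times in all.*

*Proof.* Take $|i|:=i$. Then $\#\Gamma(i)\le3$, upward jumps have size 1, and all rates are $O(1+i)$. In case (a), $\#A(i)=O((1+i)^2)$, so Assumption 3.1 holds.

In case (b), the expression maximized in the optimality equation is convex in $(a_1,a_2)$. Its maximum is therefore attained at one of the at most four corners of $A_1(i)\times A_2(i)$. The model restricted to these corners satisfies Assumption 3.1 and has the same optimality equation. By the uniqueness in [6, Theorem 4.1], it has the same value function.

In both cases there are at most $R+1$ states of size at most $R$, and Theorem 4.1(ii) applies. ∎

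**Remark 7.1.** The models of Theorem 5.1 have long downward jumps, and we make no claim of sharpness for birth–death chains themselves. In the other direction, the bounds per state in Theorem 4.1 apply to much larger state spaces. One example is a queue with finitely many customer classes and abandonment, whose state is the ordered list of waiting customers. There the number of states grows exponentially with the queue length, but the number of successors grows only linearly.
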